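# On the largest uniform improvement over the MLE of a bounded normal mean under $L^s$ loss, $1<s\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N(\mu,1)$ with $|\mu|\le m$, and let the loss be $|d-\mu|^s$ with $1<s\le2$. We determine, up to absolute constants and for all such $s$ and all $m>0$, the largest amount $G(s,m)$ by which the risk of the maximum likelihood estimator can be lowered at every $\mu$ simultaneously. There are five regimes. For fixed $m$, we show that $G(s,m)\sim C(m)(s-1)^3$ as $s\downarrow1$, and we identify $C(m)$. For $m^2\le s-1$, where Marchand, Perron and Yadegari proved that the boundary uniform Bayes estimator dominates, that estimator attains $G(s,m)$ exactly. For $m^2\ge2(s-1)$, their conditional risk method yields only a fraction of $G(s,m)$ that is exponentially small in $m^2/(s-1)$.

**MSC subject classifications:** Primary 62C15, 62F30; secondary 62C10, 62C20.

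**Keywords and phrases:** Bayes estimator, bounded mean, conditional risk, dominance, lower bound, maximum likelihood.

## 1. Introduction

Suppose that $X\sim N(\mu,1)$, with $\mu$ in a known interval $I=[-m,m]$, and that estimators are compared through the risk $R(\mu,\delta)=\mathbb E_\mu|\delta(X)-\mu|^s$, where $1<s\le2$. The maximum likelihood estimator $\delta_{\rm mle}(X)=(m\wedge|X|)\operatorname{sgn}(X)$ is then inadmissible. We ask how much can be gained by replacing it, and set
$$D(\mu,\delta)=R(\mu,\delta_{\rm mle})-R(\mu,\delta),\qquad G(s,m)=\sup_\delta\inf_{\mu\in I}D(\mu,\delta).\tag{1.1}$$
An upper bound on $G$ is a risk lower bound for every estimator, relative to the risk of $\delta_{\rm mle}$.

For squared error, improvements on $\delta_{\rm mle}$ were found by Casella and Strawderman (1981), Moors (1985), Charras and van Eeden (1991), and Marchand and Perron (2001). Dou and van Eeden (2009) compare them. For absolute error there is no improvement, since $\delta_{\rm mle}$ is proper Bayes and admissible (Iwasa and Moritani, 1997; see Kucerovsky et al., 2009, for logconcave models). Iwasa and Moritani also proved inadmissibility for each $s>1$.

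The closest work is Marchand, Perron and Yadegari (2017), hereafter MPY. By conditioning on $|X|$, they obtain explicit improvements for many losses. For $L^s$ loss, they show that the Bayes estimator for the uniform prior on $\{-m,m\}$,
$$\delta_{BU}(x)=m\tanh\big(mx/(s-1)\big),$$
dominates $\delta_{\rm mle}$ when $m\le\sqrt{s-1}$.

These results do not say how large an improvement is possible. For $s=2$ and large $m$, the order $m^{-2}$ is expected from the second order minimax theory of Levit (1980) and Bickel (1981). We know of no earlier description of how the possible gain disappears as $s\downarrow1$.

Write $\varepsilon=s-1$ and
$$\Gamma(s,m)=\begin{cases}\varepsilon m^s,&0<m\le\varepsilon,\\ \varepsilon^2,&\varepsilon<m\le\sqrt\varepsilon,\\ \varepsilon^3/m^2,&\sqrt\varepsilon<m\le1,\\ \varepsilon^3/m,&1<m\le\varepsilon^{-3},\\ 1/m^2,&m>\varepsilon^{-3}.\end{cases}\tag{1.2}$$
Our findings, all for $1<s\le2$, are the following.

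- The ratio $G/\Gamma$ lies between two positive absolute constants for all $m>0$, and explicit estimators attain this order (Theorems 3.1 and 3.2).
- For fixed $m$, $G(s,m)/(s-1)^3$ has a positive limit as $s\downarrow1$, expressed through the Iwasa–Moritani prior (Theorem 3.3).
- Within the MPY range $m^2\le\varepsilon$, the estimator $\delta_{BU}$ is the unique maximizer in (1.1). For $m^2\ge2\varepsilon$, an estimator satisfying their conditional risk criterion has uniform gain at most $\varepsilon^2e^{-m^2/\varepsilon}$ (Theorem 3.4).

Section 2 gives two risk inequalities and properties of the Iwasa–Moritani prior. Section 3 contains the main results, and Section 4 illustrates them.

## 2. Notations, definitions, and preliminary results

Let $\phi,\Phi$ be the standard normal pdf and cdf, and put $\phi_0=\phi(0)$, $m_-=m\wedge1$, $m_+=m\vee1$. Constants implied by $\lesssim,\gtrsim,\asymp$ are absolute. Functions on $I$ are extended by zero in convolutions, densities are identified with measures, and $|\pi|$ denotes total mass. Define
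$$\psi(t)=\operatorname{sgn}(t)|t|^\varepsilon,\qquad k=\psi\phi,\qquad K(t)=\int_{|t|}^\infty k(v)\,dv,$$
and let $k_0,K_0$ be the versions with $\varepsilon=0$. Thus $K'=-k$.

By convexity and projection, only nonrandomized $I$-valued estimators matter in (1.1). As in the theory of monotone procedures (Karlin and Rubin, 1956), we regard an estimate as a family of one-sided decisions:
$$|d-\mu|^s=(m+\mu)^s+s\int_I\psi(y-\mu)\,1\{d>y\}\,dy,\qquad d,\mu\in I.\tag{2.1}$$
The MLE decides that $d>y$ when $X>y$. Our estimators move these thresholds.

**Lemma 2.1.** *Let $\zeta:I\to[-\frac12,\frac12]$ be measurable. Define $\eta$ by $\int_0^{\eta(y)}e^{-v^2/2}dv=\zeta(y)$, and set*
$$\delta_\zeta(x)=-m+\int_I1\{x>y+\eta(y)\}\,dy.$$
*Then $D(\mu,\delta_\zeta)\ge s\{T\zeta(\mu)-\mathcal E_\zeta(\mu)\}$ where, with $t=y-\mu$,*
$$T\zeta(\mu)=\int_Ik(t)\zeta(y)\,dy,\qquad \mathcal E_\zeta(\mu)=\frac12\int_I|t|^s\phi(t)e^{|t\eta(y)|}\eta(y)^2dy.$$
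*Moreover, $\mathcal E_\zeta(\mu)\lesssim\int_I|t|^se^{-2|t|}\zeta(y)^2dy$.*

*Proof.* Since $\psi$ increases, its integral over a subset of $I$ of given length is smallest for an interval starting at $-m$. Hence (2.1) gives
$$D(\mu,\delta_\zeta)\ge s\int_I\psi(t)\{\Phi(t+\eta(y))-\Phi(t)\}\,dy=s\int_Ik(t)\int_0^{\eta(y)}e^{-tv}e^{-v^2/2}\,dv\,dy.$$
Now use $|e^{-tv}-1|\le|tv|e^{|tv|}$. The last assertion follows from $|\eta|\le2|\zeta|\le1$. □

The next lemma bounds $G$ by the excess Bayes risk of $\delta_{\rm mle}$.

**Lemma 2.2.** *Let $\pi$ be a finite positive measure on $I$, not concentrated at one point. Put*
$$Q=k*\pi,\qquad V_h(y)=\int|y-\mu|^s\phi(y-\mu)e^{-h|y-\mu|}\,\pi(d\mu),\quad h>0.$$
*Then $G(s,m)\le\frac{s}{|\pi|}\int_IB(y)\,dy$ for a function $B$ such that*
$$B\le2\min\{|Q|,\,Q^2/V_1\},\qquad\text{and}\qquad B\le\frac{Q^2}{2V_h}\ \text{ wherever }|Q|\le hV_h.$$

*Proof.* Let $n_y(v)=\int k(y-\mu)e^{-v(y-\mu)}\pi(d\mu)$. By (2.1) and Fubini's theorem,
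$$\int D(\mu,\delta)\,\pi(d\mu)=s\int_I\int_{\mathbb R}e^{-v^2/2}n_y(v)\big[1\{v>0\}-1\{\delta(y+v)>y\}\big]\,dv\,dy.$$
The inner integral is at most
$$B(y)=\int_{\mathbb R}e^{-v^2/2}\big(\operatorname{sgn}(v)\,n_y(v)\big)_+dv.$$
The function $n_y$ decreases and $n_y(0)=Q(y)$, so $B\le2|Q|$. Also $n_y'\le-V_h$ on $[-h,h]$. Thus $|Q|\le hV_h$ implies
$$B\le\int_0^\infty(|Q|-vV_h)_+\,dv=Q^2/(2V_h).$$
Considering $|Q|\le V_1$ and $|Q|>V_1$ separately gives $B\le2Q^2/V_1$. □

We now recall the prior that makes $\delta_{\rm mle}$ Bayes for $s=1$. Its construction by an integral equation is due to Iwasa and Moritani (1997) and Kucerovsky et al. (2009).

Let $\nu$ have unit masses at $\pm m$, and let $w(t)=\frac12|t|e^{-t^2/2}$, a probability density. For an even signed measure $\sigma=a\nu+q$ on $I$ with bounded density $q$, differentiation gives
$$(K_0*\sigma)''=2\phi_0(w*\sigma-q)\ \text{ on }(-m,m),\qquad (K_0*\sigma)'(m-)=2\phi_0a-(\phi*\sigma)(m).\tag{2.2}$$
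The symmetric operator $Pq=(w*q)|_I$ has norm less than one on $L^\infty(I)$. Define
$$p=\sum_{n\ge0}P^n\big((w*\nu)|_I\big),\qquad \pi_0=\nu+p.\tag{2.3}$$
Then $p=w*\pi_0$ on $I$. By (2.2) and evenness, $K_0*\pi_0$ is constant on $I$, so
$$k_0*\pi_0=0\quad\text{on }(-m,m).\tag{2.4}$$
In other words, each $x\in(-m,m)$ is its own posterior median. We need estimates that are uniform in $m$.

**Lemma 2.3.** **(a)** *Let $f$ be even on $I$ with a Lipschitz derivative, and put $\|f\|_*^2=f(m)^2+\int_I(f^2+f'^2)$. There is a unique signed measure $\sigma$ on $I$ with $K_0*\sigma=f$ on $I$. It has the form $a\nu+q$, where*
$$|a|\lesssim|f'(m)|+\|f\|_*,\qquad q=-\frac{f''}{2\phi_0}+q_1,\qquad\|q_1\|_\infty+\|q_1\|_2\lesssim\|f\|_*.$$
**(b)** *There is $b_0\in[0,2]$ such that $\|p\|_\infty+\|p-b_0\|_{L^2(I)}\lesssim1$.*

**(c)** *We have $p\gtrsim m_-$ on $I$.*

*Proof.* (a) The Fourier transform of $K_0(t)=1-\Phi(|t|)$ is
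$$\widehat K_0(\omega)=2\phi_0\int_0^1e^{-\omega^2(1-v^2)/2}dv\asymp\frac1{1+\omega^2}.$$
Thus $\langle K_0*\sigma,\sigma'\rangle$ is an equivalent inner product on the Sobolev space $H^{-1}(\mathbb R)$, which contains all finite measures. This proves uniqueness.

Extend $f$ outside $I$ by $f(m)e^{m-|y|}$. The extension has $H^1$ norm $\lesssim\|f\|_*$. Apply the Riesz representation theorem on the closed subspace of $H^{-1}$ consisting of distributions supported in $I$. Testing against point masses, we get an even $\sigma$ with $K_0*\sigma=f$ on $I$ and $\|\sigma\|_{H^{-1}}\lesssim\|f\|_*$.

Differentiating twice shows that $\sigma=w*\sigma-f''/(2\phi_0)$ on $(-m,m)$. Since $w\in H^1$ and $|\widehat w(\omega)|\lesssim(1+|\omega|)^{-1}$, the function $q_1=w*\sigma$ obeys the stated bounds. The remainder $\sigma-q$ belongs to $H^{-1}$ and is supported on $\{\pm m\}$, so it equals $a\nu$ for some $a$. The second identity in (2.2) bounds $a$.

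(b) The inequality $K_0\le\phi/(2\phi_0)$ and (2.2) give $(K_0*\pi_0)(m)\le1$. So $K_0*\pi_0=b_0\int K_0$ on $I$, with $0\le b_0\le1/(2\phi_0)<2$. Consequently, on $I$,
$$K_0*(\pi_0-b_01_I)=b_0\,K_0*1_{I^c}=:f.$$
Gaussian decay gives $\|f\|_*+\|f''\|_\infty+\|f''\|_2\lesssim1$, and (a) applies.

(c) For $m\le1$, we have $p\ge w*\nu\ge e^{-2}m$. For $m\ge1$ and $u\ge0$,
$$\int_0^{2m}w(u-v)w(v)\,dv\ge\frac{e^{-u^2/2}}4\int_0^2|u-v|\,v\,e^{-v^2}dv\gtrsim e^{-u^2/2}.$$
Since $1-P1(y)=\frac12(e^{-(m-y)^2/2}+e^{-(m+y)^2/2})$, this shows that $P((w*\nu)|_I)\gtrsim1-P1$. Therefore $p\gtrsim\sum_nP^n(1-P1)=1$. □

## 3. Main results

As $\varepsilon^\varepsilon\ge e^{-1/e}$, definition (1.2) can be summarized as
$$\Gamma\asymp m^\varepsilon\min\{\varepsilon m,\varepsilon^2,\varepsilon^3/m^2\}\quad(m\le1),\qquad\Gamma=\min\{\varepsilon^3/m,1/m^2\}\quad(m\ge1).$$

### 3.1. Dominance results

The estimators below combine shrinkage next to each endpoint with an almost equal expansion just inside. For $m\ge1$, we add a weak shrinkage across the whole interval.

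**Theorem 3.1.** *For all $1<s\le2$ and $m>0$, there is an estimator $\delta_\zeta$ with $\inf_{\mu\in I}D(\mu,\delta_\zeta)\gtrsim\Gamma(s,m)$.*

*Proof.* For $0<\gamma\le1/32$ and $\alpha>0$ to be chosen, let
$$\theta=\varepsilon/8,\qquad\ell=\gamma\min\{m_-,\varepsilon/m_-\}.$$
Then $2\ell<m$ and $\ell^2\le\gamma^2\varepsilon$. Also $\ell\ge\gamma\varepsilon m_-$, so $\ell^\varepsilon\gtrsim\gamma m_-^\varepsilon$. Define an odd function $\zeta_1$ by
$$\zeta_1(m-u)=\alpha1\{u<\ell\}-(1-\theta)\alpha1\{\ell\le u<2\ell\},\qquad0\le u\le m.$$
Then $T\zeta_1(\mu)=\Lambda(m-\mu)+\Lambda(m+\mu)$, where
$$\Lambda(x)=\alpha\int_0^\ell S(x-u)\,du,\qquad S(t)=k(t)-(1-\theta)k(t-\ell).$$
We claim that, with constants independent of $\gamma$,
$$S(t)\gtrsim\varepsilon\ell^\varepsilon\phi(t)\quad\text{for }-\ell\le t\le\frac\theta{2\ell},\qquad S(t)\ge-C\ell e^{-2t}\quad\text{for }t\ge\ell.\tag{3.1}$$
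There are three ranges to check.

- For $t\ge\ell$, we have $k(t-\ell)\le k(t)e^{t\ell}$. Thus $S(t)\ge k(t)(1-e^{t\ell-\theta})$, which gives both bounds there.
- For $0\le t\le\ell$, subadditivity of $t^\varepsilon$ gives $S(t)\ge(1-\theta)\phi(\ell)\ell^\varepsilon$.
- For $t=-v\in[-\ell,0]$, we have $k(v)/k(v+\ell)\le2^{-\varepsilon}e^{3\ell^2/2}\le1-\varepsilon/4$. Thus $S(t)\ge\varepsilon k(v+\ell)/8$.

*Case $m\le1$.* Take $\gamma=1/32$, so that $\theta/(2\ell)\ge2m$. By (3.1), $T\zeta_1\gtrsim\varepsilon\alpha\ell m^\varepsilon$ on $I$, whereas $\mathcal E_{\zeta_1}\lesssim\alpha^2\ell m^{1+\varepsilon}$. Choose $\alpha=c\min\{1,\varepsilon/m\}$ with $c$ a small absolute constant. Lemma 2.1 gives
$$D(\mu,\delta_{\zeta_1})\gtrsim\varepsilon\alpha\ell m^\varepsilon\asymp\Gamma.$$

*Case $m\ge1$.* Here $\ell=\gamma\varepsilon$ and $\theta/(2\ell)=1/(16\gamma)$. Put $x=m-|\mu|$ and
$$\zeta_2(y)=\frac ym+\frac{\sinh y}{\sinh m}.$$
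Using this formula on all of $\mathbb R$, and $\int tk(t)\,dt\ge\frac12$, we get
$$\int_{\mathbb R}k(t)\zeta_2(\mu+t)\,dt=\frac1m\int tk(t)\,dt+\frac{\cosh\mu}{\sinh m}\int k(t)\sinh t\,dt\ge\frac1{2m}+\frac{e^{-x}}2.$$
The part with $\mu+t\notin I$ has absolute value $\lesssim\int_{|t|\ge x}|k(t)|e^{|t|}dt\lesssim e^{-2x}$. So there are absolute constants $x_0,C_0>0$ with
$$T\zeta_2(\mu)\ge\frac1{2m}+\frac{e^{-x}}4-C_01\{x\le x_0\}.$$
If also $\gamma\le1/(16x_0)$, then (3.1) yields
$$T\zeta_1(\mu)\ge\alpha\ell^2\big[c_01\{x\le x_0\}-C_1e^{-1/(16\gamma)}e^{-x}\big],$$
with $c_0,C_1>0$ independent of $\gamma$.

Set $\beta=c_0\alpha\ell^2/C_0$ and $\zeta=\zeta_1+\beta\zeta_2$. Fixing a sufficiently small absolute $\gamma$, we obtain
$$T\zeta(\mu)\ge\beta\Big(\frac1{2m}+\frac{e^{-x}}8\Big),\qquad\mathcal E_\zeta(\mu)\lesssim\alpha^2\ell e^{-x}+\beta^2.$$
Take $\alpha=c\ell\min\{1,1/(m\varepsilon^3)\}$. Then $\alpha^2\ell\lesssim c\beta$ and $\beta\lesssim c/m$. For a small absolute $c$, we have $|\zeta|\le\frac12$ and $D(\mu,\delta_\zeta)\gtrsim\beta/m\asymp\Gamma$. □

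### 3.2. Limits to dominance

Using $\pi_0$ itself in Lemma 2.2 gives only $O(\varepsilon^2)$ for fixed $m$. We gain another factor $\varepsilon$ by correcting the prior everywhere except in two thin boundary layers. Leaving those layers out keeps the prior positive.

**Theorem 3.2.** *For all $1<s\le2$ and $m>0$, every estimator $\delta$ satisfies $\inf_{\mu\in I}D(\mu,\delta)\lesssim\Gamma(s,m)$. Hence $G\asymp\Gamma$.*

*Proof. Step 1: a corrected prior.* Let $j=k-k_0$ and $J=K-K_0$. For $t\ne0$,
$$|j(t)|\lesssim\varepsilon\Big(1+\log^+\frac1{|t|}\Big)e^{-|t|},\qquad|j'(t)|\lesssim\varepsilon\Big(1+\frac1{|t|}\Big)e^{-|t|},\qquad|J(t)|\lesssim\varepsilon e^{-|t|}.$$
In particular, $\|j\|_1+\|j\|_2\lesssim\varepsilon$. By (2.4), $Q_0:=k*\pi_0$ equals $j*\pi_0$ on $(-m,m)$.

Subtract $b_0$ times Lebesgue measure on $\mathbb R$ from $\pi_0$, obtaining
$$\pi_1=\nu+(p-b_0)1_I-b_01_{I^c}.$$
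Put $f_0=-J*\pi_1$. As $j$ and $w'$ are odd, $f_0'=Q_0$ and $p'=w'*\pi_1$ on $(-m,m)$. Use Lemma 2.3(b) and Young's inequality for the middle term of $\pi_1$, and exponential decay of the kernels for the other two. This gives
$$\|f_0\|_*\lesssim\varepsilon,\qquad\|p'\|_\infty+\|p'\|_{L^2(I)}\lesssim1.$$
Write $u=m-|y|$. Then $|Q_0(y)|\lesssim\varepsilon(1+\log^+(1/u))$, and
$$Q_0'(y)=j'(m-y)+j'(m+y)+p(m)\{j(m-y)+j(m+y)\}+\big(j*(p'1_I)\big)(y).\tag{3.2}$$
The last term is $\lesssim\varepsilon$ in both $L^\infty$ and $L^2$. The others are $\lesssim\varepsilon(1+1/u)e^{-u}$ in absolute value.

For $0<\ell\le m_-/2$, let $\widetilde Q$ be the odd function that equals $Q_0$ for $|y|\le m-\ell$ and satisfies
$$\widetilde Q(m-u)=Q_0(m-\ell)+2\phi_0\varepsilon(1-u/\ell),\qquad0\le u\le\ell.\tag{3.3}$$
It is Lipschitz. On the layers $u\le\ell$, (3.2) gives
$$|Q_0-\widetilde Q|\lesssim\varepsilon\{1+\log(\ell/u)\}.\tag{3.4}$$
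Let $f'=\widetilde Q$ with $f(0)=f_0(0)$, so that $\|f\|_*\lesssim\varepsilon$. Lemma 2.3(a) supplies $\sigma=a\nu+q$ with $k_0*\sigma=-\widetilde Q$ on $(-m,m)$ and
$$|a|\lesssim\varepsilon\log\frac1\ell,\qquad\Big\|q+\frac{\widetilde Q'}{2\phi_0}\Big\|_\infty\lesssim\varepsilon,\qquad\|q\|_\infty\lesssim\frac\varepsilon\ell,\qquad\|q\|_2\lesssim\frac\varepsilon{\sqrt\ell}.\tag{3.5}$$
For $\pi=\pi_0+\sigma$, it follows that
$$Q=k*\pi=(Q_0-\widetilde Q)+j*\sigma,\qquad\|Q\|_{L^2(I)}\lesssim\varepsilon\sqrt\ell+\varepsilon^2/\sqrt\ell.\tag{3.6}$$

*Step 2: the range $m_-^2\ge A\varepsilon$, for a large absolute $A$.* Take $\ell=L\varepsilon/m_-$. By (3.5) and Lemma 2.3(c), a large absolute $L\ge1$ ensures $|q|\le p/2$. Then a large absolute $A\ge2L$ ensures $\ell\le m_-/2$ and $|a|\le\frac12$, because $\varepsilon\le1/A$ and $\ell\ge\varepsilon$.

Thus $\pi\ge\pi_0/2$, and $|\pi|\gtrsim m_+$. Moreover $V_1\gtrsim m_-^s\gtrsim m_-$ on $I$, as is seen from the farther atom if $m\le1$ and from the density if $m\ge1$. Lemma 2.2 and (3.6) give
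$$G\lesssim\frac{\varepsilon^2\ell}{m_-m_+}\lesssim\frac{\varepsilon^3}{m_-^2m_+}.$$

*Step 3: the range $m\le1$, $m^2<A\varepsilon$.* Take $\pi=\nu$. Then $V_1\gtrsim m^s$ and, for $0\le y<m$,
$$|Q(y)|=|k(m+y)-k(m-y)|\lesssim m^\varepsilon\Big(\varepsilon\log\frac{m+y}{m-y}+2my\Big)\lesssim\varepsilon m^\varepsilon\log\frac{2m}{m-y}.$$
Lemma 2.2 gives $G\lesssim m^\varepsilon\min\{\varepsilon m,\varepsilon^2\}\asymp\Gamma$. With Step 2, this settles $m\le1$.

*Step 4: the bound $m^{-2}$ for $m\ge1$.* Let $\pi$ have density $(m-|\mu|)_+^2$. Like the squared cosine prior in Bickel (1981), it vanishes quadratically at the endpoints. Its mass is $2m^3/3$, and its density changes by at most $2|t|(u+|t|)$ between $y$ and $y-t$. Since $k$ is odd, $|Q(y)|\lesssim1+u$.

For $y\ge0$, integration over $\mu\in[y-\frac12,y-\frac14]$ gives $V_1(y)\gtrsim(1+u)^2$, and $V_1$ is even. Hence $G\lesssim m^{-2}$.

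If $\varepsilon\le1/A$, combine this bound with Step 2. If $\varepsilon>1/A$, then $\Gamma\asymp m^{-2}$ already. □

### 3.3. The exact constant as $s\downarrow1$

**Theorem 3.3.** *For each fixed $m>0$, with $p$ and $\pi_0$ as in (2.3),*
$$\lim_{s\downarrow1}\frac{G(s,m)}{(s-1)^3}=C(m):=\frac{\phi(0)}{6\,p(m)^2\,|\pi_0|}.$$

*Proof.* Here $O$ and $o$ refer to $\varepsilon\downarrow0$ and may depend on $m$. Put $b=p(m)$. Both halves of the proof use the function
$$Y(v)=v^2-v-v\log v\quad(0\le v\le1),\qquad Y(v)=0\quad(v>1).$$
It is positive on $(0,1)$, vanishes at $0$ and $1$, and satisfies
$$\int_0^1Y=\frac1{12},\qquad\int_0^1\frac{Y(v)}v\,dv=\frac12,\qquad\int_0^1(Y')^2=\frac13.\tag{3.7}$$

*Upper bound.* Fix $\theta>0$, and use Step 1 above with $\ell=(1+\theta)\varepsilon/b$. By (3.2),
$$Q_0'(m-u)=\varepsilon u^{\varepsilon-1}\phi(u)+O\big(\varepsilon(1+|\log u|)\big),\qquad0<u\le m.\tag{3.8}$$
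Together with (3.3) and (3.5), this gives, uniformly in each range,

- $q=-b/(1+\theta)+o(1)$ for $u<\ell$;
- $q\ge-b/2-o(1)$ for $\ell<u\le\sqrt\varepsilon$;
- $q=o(1)$ for $u>\sqrt\varepsilon$.

Since $p$ is continuous and positive and $a\to0$, the measure $\pi$ is positive for small $\varepsilon$. The total variation of $\sigma$ is $O(\varepsilon\log(1/\varepsilon))$. Therefore $|\pi|\to|\pi_0|$ and $\|j*\sigma\|_2^2=o(\varepsilon^3)$.

Integrating (3.8) shows that, for $0<v<1$,
$$\varepsilon^{-1}(Q_0-\widetilde Q)(m-\ell v)\longrightarrow\phi_0(2v-2-\log v)=\phi_0Y'(v).$$
By (3.4), the convergence is dominated in $L^2(0,1)$. Thus (3.6) gives
$$\int_IQ^2=\big(\tfrac23+o(1)\big)\phi_0^2\varepsilon^2\ell,$$
and the complement of the layers contributes $o(\varepsilon^3)$. The set $\{|Q|>c\}$ also contributes $o(\varepsilon^3)$ for each fixed $c>0$. This follows from (3.4) and
$$Q^21\{|Q|>c\}\le4(Q_0-\widetilde Q)^21\{|Q_0-\widetilde Q|>c/2\}+4(j*\sigma)^2.$$

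For fixed $h$, $V_h$ converges uniformly to a positive, even, continuous function $V_h^0$. Lemma 2.2 therefore yields
$$\limsup\frac G{\varepsilon^3}\le\frac{(1+\theta)\phi_0^2}{3b\,|\pi_0|\,V_h^0(m)}.$$
As $h\downarrow0$, $V_h^0(m)\to2\phi_0(w*\pi_0)(m)=2\phi_0b$. Letting $h,\theta\downarrow0$ gives the upper bound $C(m)$.

*Lower bound.* Set
$$\ell=\frac\varepsilon b,\qquad\kappa=\frac b{12|\pi_0|},\qquad\tau=\sum_{n\ge0}P^n1,\qquad W=\frac p{12}+\kappa\tau.$$
The function $W$ is even, positive and Lipschitz on $I$. By symmetry of $P$,
$$\tau(m)=1+\frac12\int_I(w*\nu)\,\tau=1+\frac12\int_Ip=\frac{|\pi_0|}2.$$
Hence
$$PW+\frac{w*\nu}{12}=W-\kappa,\qquad W(m)=\frac b8.\tag{3.9}$$

Fix a nondecreasing Lipschitz function $\chi$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,\infty)$. With $u=m-|y|$, let
$$U(y)=\frac{\ell^2}2Y(u/\ell)+\ell^3\chi(u/\ell)W(y).$$
Let $\zeta$ be $-U'$ truncated to $[-\sqrt\varepsilon,\sqrt\varepsilon]$. Truncation acts only where $u\le\ell e^{-c/\sqrt\varepsilon}$, for some $c>0$, so it changes $-U'$ by $o(\ell^3)$ in $L^1$. Since $U(\pm m)=0$ and $k$ is absolutely continuous, integration by parts gives, uniformly in $\mu$,
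$$T\zeta(\mu)=M(\mu)-\int_I|y-\mu|^s\phi(y-\mu)U(y)\,dy+o(\ell^3),$$
where
$$M(\mu)=\int_I\varepsilon|y-\mu|^{\varepsilon-1}\phi(y-\mu)U(y)\,dy.$$

By (3.7), the first term of $U$ has integral $\ell^3/24$ on each layer. Likewise, $\frac12\int\zeta^2$ equals $\ell^3/24+o(\ell^3)$ on each layer and is $o(\ell^3)$ elsewhere. We also have $|t|^s\phi(t)\to2\phi_0w(t)$ and $\eta=\zeta(1+o(1))$ uniformly. So (3.9) gives, uniformly in $\mu$,
$$\ell^{-3}\{T\zeta(\mu)-\mathcal E_\zeta(\mu)\}=\ell^{-3}M(\mu)-2\phi_0W(\mu)+2\phi_0\kappa+o(1).\tag{3.10}$$

It remains to show that
$$\liminf_{\varepsilon\downarrow0}\ \inf_{\mu\in I}\{\ell^{-3}M(\mu)-2\phi_0W(\mu)\}\ge0.\tag{3.11}$$
By symmetry and compactness, we may work along a sequence on which $0\le\mu\to\mu_*$ and $(m-\mu)/\ell\to z\in[0,\infty]$. Both terms of $U$ are nonnegative.

If $z>\frac23$, retain the second term and restrict to $|y-\mu|\le c\ell$. For a small fixed $c>0$, this interval eventually lies in $I$ and $\chi=1$ on it. As
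$$\int_{|t|\le c\ell}\varepsilon|t|^{\varepsilon-1}dt=2(c\ell)^\varepsilon\to2,$$
we get $\liminf\ell^{-3}M(\mu)\ge2\phi_0W(\mu_*)$.

If $z\le\frac23$, then $\mu_*=m$. Retaining the first term and applying Fatou's lemma gives
$$\liminf\ell^{-3}M(\mu)\ge\frac{b\phi_0}2\int_0^1\frac{Y(v)}{|v-z|}\,dv.$$
The right side is infinite for $0<z\le\frac23$. For $z=0$, it equals $b\phi_0/4=2\phi_0W(m)$, by (3.7) and (3.9).

This proves (3.11). By (3.10) and Lemma 2.1, $\liminf G/\varepsilon^3\ge2\phi_0\kappa/b^3=C(m)$. □

### 3.4. Situations where the conditional risk method is optimal, and where it is not

For $\delta_g(x)=g(|x|)\operatorname{sgn}(x)$ and $|\mu|=\lambda$, the risk given $|X|=r$ is $\rho(\lambda,g(r),r)$, where
$$\rho(\lambda,y,r)=\frac{|\lambda-y|^s+e^{-2\lambda r}|\lambda+y|^s}{1+e^{-2\lambda r}}.$$
This is strictly convex in $y$, with minimizer $g_\lambda^*(r)=\lambda\tanh(\lambda r/\varepsilon)$.

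Call $\delta_g$ a *conditional improvement* if, for each $\lambda\in[0,m]$,
$$\rho(\lambda,g(r),r)\le\rho(\lambda,r\wedge m,r)\quad\text{for almost every }r>0.$$
This criterion goes back to Moors (1985). It is required in Lemma 2.1(c) of MPY, on which their dominance results rest.

**Theorem 3.4.** *Let $1<s\le2$.*

**(a)** *If $m^2\le\varepsilon$, then*
$$G(s,m)=\inf_{\mu\in I}D(\mu,\delta_{BU})=D(m,\delta_{BU}),$$
*and $\delta_{BU}$ is the almost everywhere unique maximizer in (1.1).*

**(b)** *If $t=m^2/\varepsilon\ge2$, then every conditional improvement satisfies*
$$\inf_{\mu\in I}D(\mu,\delta_g)\le D(m,\delta_g)\le\varepsilon^2e^{-t}\lesssim te^{-t}\,G(s,m).$$

*Proof.* (a) The inverse of $\delta_{BU}$ is $\xi(y)=(\varepsilon/m)\operatorname{artanh}(y/m)$, and $\xi(y)\ge y$ on $[0,m)$. By (2.1),
$$D(\mu,\delta_{BU})=s\int_0^m\int_y^{\xi(y)}H(\mu)\,dx\,dy,$$
where $H(\mu)=\psi(y+\mu)\phi(x+\mu)+\psi(y-\mu)\phi(x-\mu)$. Fix $0<y<m$ and $y\le x\le\xi(y)$. We show that $H(\mu)\ge H(m)$ on $[0,m]$.

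For $y<\mu\le m$, write $H=H_+-H_-$ with $H_\pm=(\mu\pm y)^\varepsilon\phi(\mu\pm x)$. Then
$$\log(H_+/H_-)=2\varepsilon\operatorname{artanh}(y/\mu)-2\mu x\ge2m(\xi(y)-x)\ge0,$$
and
$$H'(\mu)=\varepsilon\Big(\frac{H_+}{\mu+y}-\frac{H_-}{\mu-y}\Big)-\mu(H_+-H_-)-x(H_++H_-).$$
The first term is nonpositive because $\varepsilon\le1$ and $\phi(\mu+x)\le\phi(\mu-x)$. So $H$ decreases on $[y,m]$. For $0\le\mu\le y$, subadditivity gives
$$H(\mu)\ge\{(y+\mu)^\varepsilon+(y-\mu)^\varepsilon\}\phi(x+y)\ge(2y)^\varepsilon\phi(x+y)=H(y).$$

Thus the even function $D(\cdot,\delta_{BU})$ is smallest at $\pm m$. For any $\delta$, the Bayes property of $\delta_{BU}$ gives
$$\inf_\mu D(\mu,\delta)\le\tfrac12\{D(m,\delta)+D(-m,\delta)\}\le D(m,\delta_{BU}).$$
The last inequality is strict unless $\delta=\delta_{BU}$ almost everywhere.

(b) By continuity in $\lambda$, we may discard one null set of $r$ for all $\lambda$. If $g_m^*(r)\ge r$, the intermediate value theorem gives a $\lambda$ with $g_\lambda^*(r)=r$, and this forces $g(r)=r$. That happens for all $r\le m/2$, since then $m\tanh(mr/\varepsilon)\ge m\tanh(2r/m)\ge r$.

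For the remaining $r$, we have $r>m/2$ and $g_m^*(r)<r\wedge m$. Convexity gives $\rho(m,r\wedge m,r)\le\rho(m,m,r)$. The conditional gain at $\lambda=m$ is therefore at most
$$\rho(m,m,r)-\rho(m,g_m^*(r),r)\le\sup_{z\ge0}\{s(2m)^\varepsilon e^{-2mr}z-z^s\}=\varepsilon(2m)^se^{-2smr/\varepsilon}.$$
The density of $|X|$ is at most one. Integrating over $r>m/2$ yields
$$D(m,\delta_g)\le\varepsilon^2(2m)^\varepsilon e^{-m^2}e^{-t}\le\varepsilon^2e^{-t}.$$
Finally, Theorem 3.1 gives $G\gtrsim\varepsilon^3/m^2=\varepsilon^2/t$ in this range. □

## 4. Examples

**Example 4.1 (A fixed interval).** Fix $m$ and let $s\downarrow1$. The best uniform gain is $(C(m)+o(1))(s-1)^3$, and $C(m)$ can be computed from the geometrically convergent series (2.3). For small $m$ we have $\|P\|=O(m^2)$. Hence $p(m)\sim m$, $|\pi_0|\to2$, and $C(m)\sim\phi(0)/(12m^2)$ as $m\downarrow0$.

In comparison, the truncated estimator $(|\delta_{BU}|\wedge|\delta_{\rm mle}|)\operatorname{sgn}(X)$ of MPY is a conditional improvement. Once $s-1\le m^2/2$, its uniform gain is at most $(s-1)^2e^{-m^2/(s-1)}$, which vanishes faster than every power of $s-1$.

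**Example 4.2 (Sample size).** With $n$ independent $N(\mu,1)$ observations and $|\mu|\le1$, sufficiency and scaling lead to $m=\sqrt n$. For $1<s\le2$, the best uniform reduction of the normalized risk $\mathbb E_\mu|\sqrt n(\delta-\mu)|^s$ has order
$$\min\{(s-1)^3n^{-1/2},\ n^{-1}\}.$$
The usual second order rate $n^{-1}$ thus takes over only when $n$ reaches the order $(s-1)^{-6}$.

## 5. Concluding remarks

For $1<s\le2$, the MPY cutoff $\sqrt{s-1}$ marks the scale on which conditioning on $|X|$ is efficient for uniform gain. Below the cutoff, their estimator is exactly optimal. Well above it, their method guarantees a negligible share of the available gain. The full order is then attained by estimators that accept a larger conditional risk for some values of $|X|$.

We have not treated $s>2$ or nonconvex losses such as reflected normal loss. The exact constant in the transition $m\asymp(s-1)^{-3}$ also remains open.
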